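# A Cube Law for the Gain from Adaptive Ordering in Noiseless Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

In self-directed regression, a learner labels a known dataset in an order of its choosing and pays the squared error of each prediction. For a linear target drawn uniformly from the sphere, Kontonis, Ma and Tzamos showed that the order may as well be fixed in advance, by solving the Sequential Spanning Problem (SSP). We ask what survives when the target is an arbitrary point of a known convex body $K\subset\mathbb R^d$.

For noiseless labels in $[-1,1]$, we show that a single SSP instance bounds the loss of every self-directed learner from below and the loss of the best fixed order from above. This yields a cube law: if the best fixed order has worst-case loss $d/G$, then every randomized, adaptive learner has worst-case expected loss $\Omega(d/(G^3\log^2 d))$. For every $1\le G\le d$, we give an instance where the best fixed order loses $\Theta(d/G)$ and a deterministic learner loses $O(d/G^3)$. We also determine the trade-off for origin-symmetric $K$, up to logarithmic factors. The largest gain over the best fixed order is $\widetilde\Theta(d^2)$ in general and $\widetilde\Theta(d)$ for symmetric $K$. For ReLU regression over a box, the gain is unbounded in every dimension $d\ge3$.

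## 1 Introduction

A self-directed learner [GS94] sees the whole unlabeled dataset and decides, step by step, which example to predict next. This gives it two advantages. It can plan an order that suits the geometry of the data, and it can revise the plan as labels arrive.

Kontonis, Ma and Tzamos [KMT23, Proposition 3.4] found that the second advantage is worth nothing in linear regression with a target drawn uniformly from the sphere. There the optimal expected loss is $1/d$ times the value of SSP. This problem asks for the order that minimizes the sum of squared distances from each example to the span of its predecessors.

Their argument relies on rotation invariance: past labels do not single out any unexplored direction. The situation changes if the target is known to be, say, a probability vector or a density matrix. A label can then reveal that some examples have become easy while others have not. We study arbitrary convex knowledge of this kind.

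**Definition 1.1 (Self-Directed Regression over a Convex Class).** An instance consists of a finite set $X\subset\mathbb R^d$ and a convex body $K\subset\mathbb R^d$, both known to the learner. An unknown target $w^*\in K$ is fixed in advance. Until $X$ is exhausted, the learner selects a new $x_t\in X$, predicts $\hat y_t$, and observes $y_t=w^*\cdot x_t$. We define
$$\mathcal L_{\rm sd}=\inf_{\mathcal A}\ \sup_{w^*\in K}\ \mathbf E\sum_t(\hat y_t-y_t)^2,$$
where $\mathcal A$ ranges over randomized learners. The instance is *normalized* if $|w\cdot x|\le1$ for all $w\in K$ and $x\in X$. It is *symmetric* if $K=-K$.

**Definition 1.2 (Restricted Learners).** We denote the same infimum by

- $\mathcal L_{\rm det}$ for deterministic learners;
- $\mathcal L_{\rm blind}$ for *label-blind* learners, which draw their order from any distribution before seeing a label;
- $\mathcal L_{\rm fix}$ for learners that are both deterministic and label-blind. This is the loss of the best fixed order.

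In every case the predictions may depend arbitrarily on past labels.

A normalized instance has $\mathcal L_{\rm fix}\le d$, since at most $d$ examples fall outside the span of their predecessors. Our question is the following.

> *For a worst-case target from a convex class, how far below the best fixed order can a self-directed learner go, and does SSP still control its loss?*

### 1.1 Our Results and Techniques

Throughout, $d\ge3$ and all implicit constants are absolute. Let $\Sigma$ be the covariance of the uniform distribution on $K$, and let $S_\Sigma$ be the SSP value of the dataset $\Sigma^{1/2}X$. Our first result shows that this number bounds all four losses.

**Theorem 1.3 (SSP for Convex Classes).** *Every instance satisfies*
$$\Omega(S_\Sigma/\log^2d)\le\mathcal L_{\rm sd}\le\mathcal L_{\rm fix}\le d(d+2)S_\Sigma .$$
*Every normalized instance also satisfies $\mathcal L_{\rm fix}\le 8\,d^{2/3}S_\Sigma^{1/3}$.*

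Eliminating $S_\Sigma$ compares the two models directly. Up to logarithms, the resulting bound is the best possible at every value of the loss.

**Theorem 1.4 (Cube Law).** *A normalized instance with $\mathcal L_{\rm fix}=L$ satisfies*
$$\mathcal L_{\rm sd}=\Omega\Big(\frac{L+L^3}{d^2\log^2d}\Big),\qquad\text{and, if symmetric,}\qquad \mathcal L_{\rm sd}=\Omega\Big(\frac{L/d+L^3/d^2}{\log^2 d}\Big).$$
*Conversely, for every $0<L\le d$ there are two normalized instances with at most $2d$ examples and $\mathcal L_{\rm fix}=\Theta(L)$. The first has $\mathcal L_{\rm det}=O((L+L^3)/d^2)$. The second is symmetric and has $\mathcal L_{\rm sd}=O(L/d+L^3/d^2)$.*

Thus, if planning improves on the trivial bound $d$ by a factor $G$, revising the plan can raise that factor to $G^3$ and essentially no further. In particular, if every fixed order loses $\Omega(d)$, then every learner loses $\Omega(d/\log^2d)$.

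The next theorem gives the largest possible ratios and needs no normalization.

**Theorem 1.5 (Largest Gains).** *The suprema of the following ratios, over instances in $\mathbb R^d$ with nonzero loss, obey these bounds.*

| Ratio | Instances | At least | At most |
|---|---|---|---|
| $\mathcal L_{\rm fix}/\mathcal L_{\rm sd}$ and $\mathcal L_{\rm fix}/\mathcal L_{\rm det}$ | all | $\Omega(d^2)$ | $O(d^2\log^2d)$ |
| $\mathcal L_{\rm blind}/\mathcal L_{\rm sd}$ | all | $\Omega(d/\log d)$ | $O(d\log d)$ |
| $\mathcal L_{\rm fix}/\mathcal L_{\rm sd}$ | symmetric | $\Omega(d)$ | $O(d\log d)$ |
| $\mathcal L_{\rm fix}/\mathcal L_{\rm det}$ | symmetric | $\Omega(\sqrt d)$ | $O((d\log d)^{2/3})$ |

We leave the exponent in the last row open. For the Euclidean ball that ratio is exactly $1$, and selecting the easiest example first is an optimal deterministic strategy on every dataset (Proposition 4.5).

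Finally, we show that no such law holds for ReLU regression, the other problem studied in [KMT23].

**Theorem 1.6 (ReLU Regression).** *Let the labels be $\max\{0,w^*\cdot x\}$. For every $\epsilon>0$ there is a normalized instance, with $K$ a box, such that $\mathcal L_{\rm det}\le\epsilon$ and $\mathcal L_{\rm blind}\ge(d-2)/288$.*

**Techniques.** The lower bound in Theorem 1.3 uses a Gaussian target that usually lies in $K$. For such a target, labels do not help to choose the order. A recent theorem of Bizeul and Klartag [BK25] shows that a Gaussian with covariance of order $\Sigma/\log^2d$ fits inside $K$, even without symmetry.

For the upper bound, we run exponential weights on the Gram–Schmidt residuals, with a prior that is uniform on a *dilation* of $K$ by $1+\theta$. The dilation reduces the usual volume penalty to $O(d/\theta)$ and adds a variance term $\theta^2S_\Sigma$. Balancing the two gives the cube root.

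The matching instances have $G$ groups of examples, and finishing any one group makes the rest of the dataset almost free. The target has a budget to divide among the groups. Against a fixed order, it spends the budget where that order goes first. An adaptive learner finds a group that received only a $1/G$ share.

Our results concern loss and not running time. The instances in Section 5 use exact labels.

### 1.2 Related Work

**Self-directed learning.** The best-order model was studied by Ben-David, Kushilevitz and Mansour [BKM97]. See [DH24] for comparisons between ordering models in classification, and [DKTZ23] for halfspaces. The closest work is [KMT23], from which we take the regression model and SSP. That paper also proves that SSP is hard to approximate under the Exponential Time Hypothesis, and analyzes easiest-first orders on spherical data. Recent work on transductive [RXZ25] and realizable [DMM26] regression does not let the learner choose the order. We know of no earlier comparison of self-directed and best-order loss for general convex classes of linear functions.

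**Adaption in information-based complexity.** This literature studies the error that remains after a given number of linear measurements. Deterministic adaption reduces that error by at most a factor of two on symmetric convex sets, but can gain polynomially on nonsymmetric ones [Nov95]. Krieg, Novak and Ullrich [KNU24, KNU26] bound the combined gain from adaption and randomization.

In our problem the measurements come from a fixed pool, all must be taken, and each is charged its prediction error. The last row of Theorem 1.5 shows that the factor-two theorem has no analogue here. We borrow two ideas from this area: truncated Gaussian priors for lower bounds [Hei92], and mixed-norm balls as a source of adaptivity gaps [Hei24].

**Exponential weights.** Our predictor uses the weighted-average rule [KW99] and the shrunken-copy volume argument of Blum and Kalai [BK99]. The link to SSP comes from applying them to residuals on a dilated body.

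## 2 Notation and Preliminaries

All learners are Borel measurable. For a matrix $\Gamma\succeq0$ and an order $\sigma=(x_1,\dots,x_n)$ of $X$, let
$$C_\Gamma(\sigma)=\sum_{t=1}^n\ \min_{v\in\operatorname{span}(x_1,\dots,x_{t-1})}(x_t-v)^\top\Gamma(x_t-v),\qquad S_\Gamma=\min_\sigma C_\Gamma(\sigma).$$
Thus $S_\Gamma$ is the SSP value of $\Gamma^{1/2}X$. It is monotone and homogeneous of degree one in $\Gamma$. We write $\bar w$ for the centroid of $K$ and $M^+$ for the pseudoinverse of $M$.

**Fact 2.1 ([KLS95]).** *Every $w\in K$ satisfies $\|\Sigma^{-1/2}(w-\bar w)\|^2\le d(d+2)$.*

**Fact 2.2 ([BK25, Corollary 1.6]).** *There is an absolute constant $c_0$ such that, if $\bar w=0$ and $\Sigma=I$, a standard Gaussian vector $\xi$ satisfies $\mathbf E\inf\{\lambda\ge0:\xi\in\lambda K\}\le c_0\log d$.*

By Markov's inequality and an affine change of variables, $N(\bar w,\Sigma/(4c_0\log d)^2)$ gives mass at least $3/4$ to $K$, for every convex body $K$.

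**Fact 2.3 ([BSS12]).** *For any finite family $u_i\in\mathbb R^D$ there are weights $s_i\ge0$, at most $9D$ of them nonzero, with $\sum u_iu_i^\top\preceq\sum s_iu_iu_i^\top\preceq4\sum u_iu_i^\top$.*

We also use the standard *projection rule*. Given labels $v\cdot z_t$, let $r_t$ be the component of $z_t$ orthogonal to the earlier points, and predict the known quantity $v\cdot(z_t-r_t)$. The vectors $r_t$ are orthogonal, so the loss is
$$\sum_t(v\cdot r_t)^2\le\|v\|^2\max_t\|r_t\|^2. \tag{1}$$

## 3 Learning a Worst-Case Target via SSP

In this section we prove Theorem 1.3. We first turn an order with small spanning cost into a worst-case guarantee, and then prove the lower bound.

### 3.1 Predicting along a Fixed Order

**Lemma 3.1.** *Let $\sigma$ be an order along which any two targets in $K$ that agree on the earlier labels differ by at most $2$ on the next label. Then a deterministic learner following $\sigma$ has loss at most $8d^{2/3}C_\Sigma(\sigma)^{1/3}$ for every $w^*\in K$.*

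*Proof of Lemma 3.1.* Let $r_t=x_t-v_t$, where $v_t$ attains the $t$-th minimum in $C=C_\Sigma(\sigma)$. Then $y_t=b_t+w^*\cdot r_t$, and $b_t=w^*\cdot v_t$ is determined by the earlier labels. If $C=0$, predicting $b_t$ has zero loss, so assume $C>0$.

Fix $\theta>0$ and let
$$K'=K+\theta(K-\bar w)=\bar w+(1+\theta)(K-\bar w).$$
Regard each $u\in K'$ as an expert that predicts $p_t(u)=b_t+u\cdot r_t$. Define
$$\omega_t(u)=\exp\Big(-\frac18\sum_{s\le t}(p_s(u)-y_s)^2\Big),\qquad W_t=\mathbf E_{u\sim{\rm Unif}(K')}\,\omega_t(u).$$
Let $I_t$ be the interval of values of $y_t$ that are consistent with $K$ and the past. It has length at most $2$. The learner clips each $p_t(u)$ to $I_t$ and predicts the average of the clipped values under the density proportional to $\omega_{t-1}$.

The function $z\mapsto e^{-(z-y_t)^2/8}$ is concave where $|z-y_t|\le2$, and clipping does not increase an expert's error. Jensen's inequality therefore gives $e^{-(\hat y_t-y_t)^2/8}\ge W_t/W_{t-1}$. Hence the total loss is at most $-8\log W_n$.

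The body $K'$ contains $w^*+\theta(K-\bar w)$. This subset occupies a fraction $(\theta/(1+\theta))^d\ge e^{-d/\theta}$ of its volume. For $u$ uniform on the subset,
$$\mathbf E\sum_t(p_t(u)-y_t)^2=\mathbf E\sum_t((u-w^*)\cdot r_t)^2=\theta^2\sum_tr_t^\top\Sigma r_t=\theta^2C .$$
Restricting the integral $W_n$ to this subset and using Jensen's inequality again, we obtain
$$-8\log W_n\le 8d/\theta+\theta^2C.$$
Take $\theta=2(d/C)^{1/3}$. $\square$

### 3.2 A Lower Bound via Gaussian Targets

The next lemma adapts the reduction of [KMT23] to a Gaussian target that may leave $K$.

**Lemma 3.2.** *Suppose a Gaussian with covariance $\Gamma$ gives mass at least $3/4$ to $K$. Suppose also that every order a learner $\mathcal A$ can produce on targets in $K$ has $C_\Gamma(\sigma)\ge s$. Then $\mathcal A$ has worst-case expected loss at least $s/12$.*

*Proof of Lemma 3.2.* Extend $\mathcal A$ to targets outside $K$ as follows. Once the labels become inconsistent with $K$, it completes its current prefix to an order that it could have produced on a target in $K$, and predicts arbitrarily. Every run now has $C_\Gamma(\sigma)\ge s$.

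Draw $w^*=w_0+\Gamma^{1/2}\xi$ from the Gaussian, and let $v_t$ be the $t$-th term of $C_\Gamma(\sigma)$. Condition on the learner's random bits and the first $t-1$ labels. These determine $x_t$, $\hat y_t$ and $v_t$. By induction on $t$, the component of $\xi$ orthogonal to $\Gamma^{1/2}x_1,\dots,\Gamma^{1/2}x_{t-1}$ remains a standard Gaussian in that orthogonal complement. Thus $y_t$ is conditionally Gaussian with variance $v_t$. The event
$$E_t=\{(\hat y_t-y_t)^2\ge v_t/4\}$$
therefore has conditional probability at least $\Pr(|N(0,1)|\ge1/2)>0.6$.

Define $a_t=\min\{v_t,\ s-\sum_{j<t}a_j\}$ and $Y=\sum_ta_t\mathbf 1_{E_t}$. Each $a_t$ is determined before $y_t$ is seen, and $\sum_ta_t=s$. Hence $0\le Y\le s$ and $\mathbf EY\ge0.6s$. The loss is at least $Y/4$, so
$$\mathbf E\big[\text{loss}\cdot\mathbf 1\{w^*\in K\}\big]\ge\tfrac14(0.6s-0.25s)\ge s/12 .$$
The left side is at most the worst-case expected loss on $K$. $\square$

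*Proof of Theorem 1.3.* For the lower bound, apply Lemma 3.2 with $\Gamma=\Sigma/(4c_0\log d)^2$ and $s=S_\Gamma$.

For the upper bounds, let $\sigma$ attain $S_\Sigma$. Subtract $\bar w\cdot x_t$ from each label, and use the projection rule with $z_t=\Sigma^{1/2}x_t$ and $v=\Sigma^{-1/2}(w^*-\bar w)$. By (1) and Fact 2.1, the loss is at most $d(d+2)S_\Sigma$. If the instance is normalized, Lemma 3.1 applies to $\sigma$ and gives the last bound. $\square$

## 4 Symmetric Classes and Label-Blind Learners

In this section we show that a learner can be converted to a fixed order more cheaply if the class is symmetric or the learner is label-blind.

**Proposition 4.1.** *Let $\mathcal A$ have worst-case expected loss at most $R$. If $K=-K$, or if $\mathcal A$ is label-blind, then $\mathcal L_{\rm fix}\le16hdR$, where $h=\lfloor\log_2d\rfloor+1$.*

The proof has two steps. First, we use $\mathcal A$ to find a cheap random way to leave any subspace.

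**Claim 4.2.** *For every subspace $V\not\supseteq X$ there is a distribution $p$ on $X\setminus V$ such that $\mathbf E_{x\sim p}((w-w')\cdot x)^2\le4R$ whenever $w,w'\in K$ and $w-w'\perp V$.*

*Proof of Claim.* Put $f=(w-w')/2$.

If $K=-K$, let $p$ be the law of the first point outside $V$ that $\mathcal A$ selects when the target is $0$. The targets $\pm f$ lie in $K$. Their runs agree with the run on $0$ up to and including the prediction at that point.

If $\mathcal A$ is label-blind, let $p$ be the law of its first point outside $V$. The runs on $w$ and $w'$ agree up to and including the prediction at that point.

In either case, one prediction faces two labels at distance $2|f\cdot x|$. The two squared errors average at least $(f\cdot x)^2$, so $\mathbf E(f\cdot x)^2\le R$. $\diamond$

Second, we extract a set of examples whose cost is proportional to its rank.

**Claim 4.3.** *Let $p$ be a finitely supported distribution on $\mathbb R^d\setminus\{0\}$. There are a subset $B$ of its support, of rank $r\ge1$, and a matrix $0\preceq M\preceq\mathbf E_p\,zz^\top$ whose range contains $B$, such that $z^\top M^+z\le4hr$ for all $z\in B$.*

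*Proof of Claim.* Start with $A_0=\operatorname{supp}p$, and define
$$M_i=\sum_{z\in A_i}p(z)zz^\top,\qquad r_i=\operatorname{rank}M_i,\qquad A_{i+1}=\{z\in A_i:z^\top M_i^+z\le2hr_i\}.$$
Since $\sum_{z\in A_i}p(z)z^\top M_i^+z=r_i$, each round removes mass at most $1/(2h)$. Thus $A_h$ is nonempty and $r_h\ge1>d/2^h$. Some $i<h$ must therefore have $r_{i+1}>r_i/2$. Take $B=A_{i+1}$ and $M=M_i$. $\diamond$

*Proof of Proposition 4.1.* We build the order in blocks, without using any labels. Let $V$ be the span of the points placed so far. First append all remaining points of $X\cap V$, whose labels can be predicted exactly.

If points remain, take $p$ from Claim 4.2 and let $\bar x$ denote the projection of $x$ onto $V^\perp$. Apply Claim 4.3 to the law of $\bar x$, and append the points of $\operatorname{supp}p$ whose projections lie in $B$. This raises $\dim V$ by $r$.

To predict on this block, let $w_0$ be the point of $K$ of least norm that is consistent with the earlier blocks. Then $w^*-w_0\perp V$. Every $x$ in the block satisfies
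$$w^*\cdot x-w_0\cdot x=\big(M^{1/2}(w^*-w_0)\big)\cdot\big((M^+)^{1/2}\bar x\big).$$
The first vector has squared norm at most $4R$, and the second at most $4hr$. By (1), the projection rule loses at most $16hrR$ on the block. The ranks $r$ sum to at most $d$. $\square$

Two further comparisons are proved in Appendix A.

**Proposition 4.4.** *Every instance satisfies $\mathcal L_{\rm blind}\le O(d\log d)\,\mathcal L_{\rm sd}$.*

**Proposition 4.5.** *Every symmetric instance satisfies $\mathcal L_{\rm fix}\le O((d\log d)^{2/3})\,\mathcal L_{\rm det}$. If $K$ is the Euclidean unit ball, then $\mathcal L_{\rm fix}=\mathcal L_{\rm det}$. This value is attained by always selecting a point closest to the current span and using the projection rule.*

## 5 Instances with the Largest Gain

In this section we construct the matching instances. Fix an even $k\ge2$ and an integer $G\ge1$. Put $N=kG$ and $\delta=1/(8G^2)$. Divide the coordinates of $z\in\mathbb R^N$ into $G$ groups $z^{(1)},\dots,z^{(G)}$ of size $k$. Define
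$$K_{\rm sym}=\Big\{z:\sum_g\|z^{(g)}\|_\infty\le1\Big\},$$
$$K_{+}=\Big\{(z,a)\in\mathbb R^{N+G}:\|z^{(g)}\|_\infty\le a_g\text{ for all }g,\ \sum_ga_g\le1\Big\}.$$

Both datasets contain the $N$ basis vectors $e_i$, which we call *keys*. They also contain one *check* for each group:
$$\chi_g=\frac12\Big(\frac1k\sum_{i\in\text{group }g}e_i+\gamma\Big),\qquad\text{where }\gamma=\sum_{i=1}^N\delta^ie_i .$$
The dataset for $K_+$ has $G$ further points, called *probes*, with labels $\delta a_g$. Since $\|\gamma\|_1\le2\delta$, both instances are normalized.

**Proposition 5.1.** *Both instances have $k/8\le\mathcal L_{\rm fix}\le2k$. For $K_+$ we have $\mathcal L_{\rm det}\le2k/G^2$. For $K_{\rm sym}$ we have $\mathcal L_{\rm det}\le2k/G+1$ and $\mathcal L_{\rm sd}\le9k/G^2+2/G$.*

We first show that it suffices to finish one group.

**Claim 5.2.** *Once all keys of some group are labeled, all remaining keys and checks can be labeled with loss at most $5N\delta^2$, in an order that needs no further adaptation.*

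*Proof of Claim.* Predict that group's check by half the average of its keys. The error is at most $\delta$, and the label reveals $\gamma\cdot z$.

Now visit the unlabeled keys in increasing order of $i$. On reaching $e_i$ we know $z_1,\dots,z_{i-1}$, so we can predict
$$\delta^{-i}\Big(\gamma\cdot z-\sum_{j<i}\delta^jz_j\Big)=z_i+\sum_{j>i}\delta^{j-i}z_j .$$
The error is at most $2\delta$. Afterwards $z$ is known, and the other checks cost nothing. $\diamond$

Next we show that a fixed order cannot avoid paying for a constant fraction of a group.

**Claim 5.3.** *Both instances have $\mathcal L_{\rm fix}\ge k/8$.*

*Proof of Claim.* Fix an order. Consider its shortest prefix containing $k/2$ keys from a single group, and call that group $g$. From every group choose $k/2$ keys outside the prefix, and let $J$ be the set of all chosen keys.

Draw $s$ uniformly from $\{\pm1/2\}^{k/2}$. Let $z^s$ equal $s$ on the keys of group $g$ in the prefix, $-s$ on the other keys of group $g$, and zero elsewhere. To keep the checks from revealing $s$, set
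$$z=z^s+c\mathbf 1_J,\qquad c=-\frac{\gamma\cdot z^s}{1/2+\gamma\cdot\mathbf 1_J}.$$
Every group of $z$ has average $c/2$, and $\gamma\cdot z=-c/2$. Hence every check has label zero.

Moreover, $|c|\le\|\gamma\|_1\le1/(2G)$. Put $a_g=1/2+1/(2G)$, and $a_{g'}=1/(2G)$ for $g'\ne g$. Then $(z,a)\in K_+$ and $z\in K_{\rm sym}$.

Within the prefix, the $k/2$ keys of group $g$ have independent labels $\pm1/2$, and no other label depends on $s$. Each of these keys therefore costs at least $1/4$ in expectation. $\diamond$

*Proof of Proposition 5.1.* Predicting zero on all probes costs at most $\delta^2$. Together with Claim 5.2, this is an overhead of at most $6N\delta^2\le k/G^2$. It remains to bound the cost of finishing one group, during which we always predict zero.

A fixed order finishes the first group at cost at most $k$. With Claim 5.3, this proves the bounds on $\mathcal L_{\rm fix}$.

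For $K_+$, read the probes and choose a group with $a_g\le1/G$. Finishing it costs at most $k/G^2$.

For $K_{\rm sym}$, fix a threshold $\tau$. Visit the groups one at a time, and abandon a group as soon as a label exceeds $\tau$ in absolute value. Write $\lambda_g=\|z^{(g)}\|_\infty$, and call group $g$ *light* if $\lambda_g\le\tau$ and *heavy* otherwise. The learner finishes the first light group at cost at most $k\tau^2$. Each heavy group visited before then costs at most $k\tau^2+\lambda_g^2$. Note that $\sum_g\lambda_g^2\le1$.

With $\tau=1/G$ a light group exists, so any order of the groups costs at most $k/G+1$.

With $\tau=2/G$ more than half the groups are light. In a uniformly random order of the groups, each heavy group is then visited with probability at most $2/G$. The expected cost is at most
$$k\tau^2+\frac2G\Big(\frac G2k\tau^2+1\Big)=\frac{8k}{G^2}+\frac2G .$$
Adding the overhead gives the stated bounds. $\square$

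We can now prove the two main comparisons.

*Proof of Theorem 1.4.* Theorem 1.3 gives $S_\Sigma\ge L^3/(512d^2)$ and $S_\Sigma\ge L/(d(d+2))$. These imply the general lower bound. Proposition 4.1 supplies the term $L/d$ for symmetric classes.

For the converse with $1\le L\le d$, choose an even $k=\Theta(L)$ with $2\le k\le d-1$, and let $G=\lfloor d/(k+1)\rfloor=\Theta(d/k)$. Pad each body to dimension $d$ by taking its product with a centered cube on unused coordinates. There are at most $(k+2)G\le2d$ examples, and Proposition 5.1 gives the claimed losses. For $L<1$, take $k=2$ and multiply all examples by $\sqrt L$. $\square$

*Proof of Theorem 1.5.* The four upper bounds are Theorem 1.3 and Propositions 4.4, 4.1 and 4.5, respectively.

For the lower bounds, let $G=\lfloor d/(k+1)\rfloor$ and pad as above. The first row follows from $K_+$ with $k=2$. On that instance Proposition 4.1 gives $\mathcal L_{\rm blind}=\Omega(1/(d\log d))$, which proves the second row. The last two rows follow from $K_{\rm sym}$ with $k=2$ and $k=\Theta(\sqrt d)$. $\square$

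## 6 ReLU Regression with an Adaptive Order

In this section we prove Theorem 1.6. A ReLU learner can find a coordinate almost for free by lowering a threshold until the label turns positive, as in self-directed learning of thresholds [GS94]. We arrange that the safe place to start depends on an earlier label.

*Proof of Theorem 1.6.* Write $w=(b,a,z)$, and let $K=[1,2]\times[-1,1]\times[0,1]^{d-2}$. Fix an integer $m\ge2$. The dataset has three probes, on which $w\cdot x$ equals $b/m$, $a/m$ and $-a/m$. For each $j\le d-2$, $s\in\{\pm1\}$ and $0\le i\le3m$, it also has a point with
$$w\cdot x_{j,s,i}=\tfrac16\big(z_j+sa-(1-i/m)b\big).$$
This instance is normalized.

The adaptive learner first predicts zero on the probes. It learns $a$ and $b$ at cost at most $5/m^2$, and chooses $s$ with $sa\le0$. For each $j$ it then predicts zero on $x_{j,s,0},x_{j,s,1},\dots$ until a label is positive.

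The inner product is nonpositive at $i=0$ and positive at $i=3m$. It grows by at most $1/(3m)$ per step. The first positive label thus costs at most $1/(9m^2)$ and determines $z_j$. Once $w^*$ is known, the remaining points are free. The total loss is at most $(d+5)/m^2$, which is below $\epsilon$ for large $m$.

For the lower bound, set $b=1$, and draw $a\in\{\pm1\}$ and all $z_j\in\{0,1\}$ independently and uniformly. In a label-blind order, let $x_{j,s,i}$ be the first point involving $z_j$. Its sign $s$ is independent of $a$, so $sa=1$ with probability $1/2$. On this event its label is $(z_j+i/m)/6$. The earlier labels do not depend on $z_j$, so the conditional expected loss is at least $1/144$. Summing over $j$ gives $(d-2)/288$. $\square$

## A Missing Proofs from Section 4

### A.1 Label-Blind Learning via a Least Favorable Covariance

We bound $\mathcal L_{\rm blind}$ by an SSP value, and then fit a corresponding Gaussian inside $K$.

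*Proof of Proposition 4.4.* Consider learners that fix an order and predict by affine functions of the earlier labels. Their losses are quadratic polynomials in $w^*$. Let $\mathcal Q$ be the convex hull of these polynomials. Each element of $\mathcal Q$ is the expected loss of a label-blind learner.

For a distribution $\mu$ on $K$, the value $\mathbf E_\mu Q$ is affine in $Q$ and in the first two moments of $\mu$. These moments range over a compact convex set. The minimax theorem gives
$$\mathcal L_{\rm blind}\le\inf_{Q\in\mathcal Q}\max_\mu\mathbf E_\mu Q=\max_\mu\inf_{Q\in\mathcal Q}\mathbf E_\mu Q=\max_\mu S_{\operatorname{Cov}\mu}.$$
The last equality holds because the $t$-th term of $C_{\operatorname{Cov}\mu}(\sigma)$ is the error of the best affine predictor of $y_t$. By Carathéodory's theorem, we may take a maximizer $\mu$ with finite support $\{v_i\}$.

Apply Fact 2.3 to the vectors $\sqrt{\mu(v_i)}\,(1,v_i)$. We obtain weights $q_i$ on at most $9(d+1)$ of the points such that every affine function $\psi$ satisfies
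$$\mathbf E_\mu\psi^2\le\sum_iq_i\psi(v_i)^2\le4\,\mathbf E_\mu\psi^2 .$$
Discard the points of weight zero. Taking $\psi=1$ and using Cauchy–Schwarz shows that $Z=\sum_i\sqrt{q_i}\le6\sqrt{d+1}$.

Put $\pi_i=\sqrt{q_i}/Z$ and $\bar v=\sum_i\pi_iv_i$. With independent standard Gaussians $\xi_i$ and $\bar\xi=\sum_i\pi_i\xi_i$, define
$$w=\bar v+\eta\sum_i\pi_i\xi_i(v_i-\bar v)=\sum_i\pi_i\big(1+\eta(\xi_i-\bar\xi)\big)v_i .$$
This is a convex combination of points of $K$ whenever $\max_i|\xi_i|\le1/(2\eta)$. For a suitable $\eta=\Theta(1/\sqrt{\log d})$, that event has probability at least $3/4$. For every $x$,
$$\operatorname{Var}(w\cdot x)=\frac{\eta^2}{Z^2}\sum_iq_i((v_i-\bar v)\cdot x)^2\ge\frac{\eta^2}{Z^2}\,x^\top(\operatorname{Cov}\mu)\,x .$$
Lemma 3.2 now gives $\mathcal L_{\rm sd}=\Omega(S_{\operatorname{Cov}\mu}/(d\log d))$. $\square$

### A.2 Deterministic Learners on Symmetric Classes

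Here we choose the fixed order from among those that the learner itself produces.

*Proof of Proposition 4.5.* Take any $R>\mathcal L_{\rm det}$ and rescale $X$ so that $R=1$. Let $\mathcal A$ be a deterministic learner with worst-case loss at most $1$. Apply Lemma 3.2 to the body $K/2$ and the Gaussian $N(0,\Sigma/(8c_0\log d)^2)$. It follows that some target $v\in K/2$ makes $\mathcal A$ produce an order $\sigma$ with $C_\Sigma(\sigma)=O(\log^2d)$.

Suppose $w,w'\in K$ agree on the first $t-1$ points of $\sigma$, and put $f=(w-w')/4\in K/2$. The targets $v\pm f$ lie in $K$ and have the same first $t-1$ labels as $v$. On both, $\mathcal A$ selects $x_t$ and makes the same prediction. One of the two runs loses at least $(f\cdot x_t)^2$, so $|(w-w')\cdot x_t|\le4$.

Lemma 3.1 therefore applies to $\sigma$ after halving the examples. It gives $\mathcal L_{\rm fix}=O(d^{2/3}\log^{2/3}d)$. Undoing the scaling and letting $R\downarrow\mathcal L_{\rm det}$ proves the first statement.

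Now let $K$ be the unit ball. The argument is a greedy bottleneck argument of the kind used for V-BLAST ordering [WFGV98]. Let $\beta$ be the largest distance to the current span encountered by the easiest-first order. By (1), that order loses at most $\beta^2$.

Assume $\beta>0$, and let $V$ be the span just before this distance is encountered. Every point of $X\setminus V$ is at distance at least $\beta$ from $V$. Run any deterministic learner on zero labels until it first selects a point $x\notin V$. Let $u$ be the unit vector along the component of $x$ orthogonal to $V$. Both targets $\pm u$ are consistent with the history, and one of them forces loss at least $\beta^2$. Hence $\mathcal L_{\rm det}=\mathcal L_{\rm fix}=\beta^2$. $\square$
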